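# Structural Causal Bandits with Finite Confounders: When Can One Learn Where to Intervene?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structural causal bandit, unobserved confounders can leave exponentially many interventions possibly optimal. Guarantees that share information across these arms through the c-component factorization are exponential in the size of a c-component. We show that this size is not the obstacle when each confounder has boundedly many states, and we identify what is. Throughout, variables have bounded domains and boundedly many parents, every variable but the reward is manipulable, and each pull reveals all observed variables.

First, let a single confounder affect all $n$ variables. For two such models with a common causal order, the distance under any intervention is at most a constant, independent of $n$, times the distance under a uniformly random arm. Hence $O(n\log(n/\varepsilon)/\varepsilon^2)$ random pulls find an $\varepsilon$-optimal arm, which is optimal up to the logarithm. This needs the causal order, but neither the graph nor any identifiability assumption.

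Second, for known diagrams of bounded degree, we classify all subgraph-closed families of confounding patterns. At small fixed accuracy, the worst-case number of pulls is near-linear if the family omits some path and some star forest. It is polynomial but at least $n^{1.4}$ if the family omits a path and no star forest, and it is exponential otherwise. All results concern samples rather than computation.

## 1 Introduction

A causal bandit is a multi-armed bandit whose arms are interventions on a causal system [Lattimore et al., 2016]. Without confounding, the best arm sets the parents of the reward. Lee and Bareinboim [2018] showed that unobserved confounders change this: it can be better to leave a variable alone and act further upstream. They characterized the possibly-optimal minimal intervention sets (POMISs) and ran a standard solver on the arms that remain.

Their characterization says where the best arm can be, and leaves open how hard it is to find. Suppose one hidden trait, such as a patient's subtype, influences every variable. Then every minimal intervention set passes the POMIS criterion, and a sparse graph can retain exponentially many arms. The agent again faces the dilemma they describe, between linear regret from intervening on everything and an exponential slow-down from trying all arms.

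One line of work shares information across arms through the factorization of the model. Yabe et al. [2018] do so without confounders. Acharya et al. [2018] learn all interventional distributions from polynomially many samples when c-components have bounded size, and prove a lower bound exponential in that size. The regret bounds of Zhang and Bareinboim [2022] grow with the tables of the c-components. In our example the whole graph is one c-component.

Another line treats a finite confounder as a mixture. Gordon et al. [2023] identify mixtures of Bayesian networks from observations, given the graph and separation conditions; see also Saha et al. [2026]. Without separation, Chen and Moitra [2019] bound the distance between mixtures of $r$ product distributions by their low-order moments. Kwon et al. [2023, 2024] give related bounds for reward-mixing and latent MDPs. These are the closest techniques to ours. Their bounds contain the number of coordinates, or the horizon, raised to a power that grows with $r$.

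Our contributions are the following, under the standing assumptions in the abstract.

1. For one shared $r$-state confounder, we prove that random arms control all interventions, with a constant that does not depend on $n$ (Thm. 3). Given the causal order, this yields near-linear sample complexity and cumulative regret $\tilde O(n^{1/3}T^{2/3})$ (Thm. 8).
2. For known diagrams of bounded degree, we characterize graphically which subgraph-closed families of confounding patterns have near-linear, polynomial, and exponential sample complexity (Thm. 4). One non-adaptive algorithm gives all the upper bounds. The lower bounds hold for every adaptive agent.

**Big picture.** Bidirected edges record which pairs of variables are confounded. This determines the POMISs, but for finite confounders it does not determine the cost of learning. One binary confounder over all variables gives a complete bidirected graph and a near-linear problem. A chain of binary confounders gives only a bidirected path, and an exponential problem.

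### Preliminaries: notation and causal models

The observed variables $V_1,\dots,V_n$ are listed in a causal order and identified with $[n]$. The reward is $Y=V_n$. Each variable has $K\ge2$ values. Those of $Y$ lie in $[0,1]$ and include $0$ and $1$. We write $pa(i)$ for the observed parents of $i$, and $Pa(R)=R\cup pa(R)$.

The confounders are independent exogenous variables with at most $r$ states each and any number of children. Every observed variable also has its own unrestricted noise. A *c-component* is a maximal set of observed variables connected through shared confounders. A structural causal model (SCM) with mechanisms $q_i$ defines
$$Q_R(v)=P\big(v_R\mid do(v_{[n]\setminus R})\big)=\sum_u P(u)\prod_{i\in R}q_i(v_i\mid v_{pa(i)},u).$$
Three standard facts follow from this formula [Tian and Pearl, 2002].

- **(F1)** $Q_R$ depends only on $v_{Pa(R)}$.
- **(F2)** $Q_R$ factorizes over any partition of $R$ whose parts share no confounder.
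- **(F3)** Summing $Q_R$ over its last variable $i$ gives $Q_{R\setminus\{i\}}$. Hence $Q_R$ is a product of probability kernels $g_i(v_i\mid v_{<i})$, $i\in R$.

Proofs are in the appendices.

## 2 Multi-armed bandits with finite confounders

An arm $a$ gives each variable other than $Y$ a value or the symbol $*$, which leaves it *free*. The reward is always free. A pull draws fresh exogenous variables and reveals all observed ones. If $\mu_a$ is the mean reward of $a$, recommending $\hat a$ incurs *simple regret* $\max_a\mu_a-\mathbb E\mu_{\hat a}$.

A *random pull* chooses $a$ uniformly among the $(K+1)^{n-1}$ arms. For SCMs $M,M'$, let $\mathbb P,\mathbb P'$ be the joint laws of this arm and its outcome. Put
$$\bar\Delta=\|\mathbb P-\mathbb P'\|_1,\qquad h=\mathsf H(\mathbb P,\mathbb P'),\qquad\text{where }\ \mathsf H^2(p,p')=\sum\big(\sqrt p-\sqrt{p'}\big)^2 .$$
By Cauchy–Schwarz, $\bar\Delta\le2h$.

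**Definition 1 (Interventional distance).** A *policy outside $R$* is a product of kernels $g(v)=\prod_{i\notin R}g_i(v_i\mid v_{<i})$. Set
$$\Delta[R]=\sup_g\sum_v g(v)\,\big|Q_R(v)-Q'_R(v)\big|,\qquad \Delta=\max_R\Delta[R].$$

An arm is a constant policy. So $\Delta$ bounds the $L_1$ distance between the two models under every arm, and under every history-dependent policy. We want to bound $\Delta$ by $\bar\Delta$ or $h$.

Conditioning on some confounders in both models gives, for all $R$,
$$Q_R-Q'_R=\sum_{j=1}^m c_jQ^j_R,\qquad \sum_j|c_j|=2. \tag{1}$$
Each *component* $j$ is an SCM from which those confounders have been removed. Its weight $c_j$ is positive if it comes from $M$ and negative if it comes from $M'$.

### Property 1. Interpolation among mechanisms

The first property is a Newton-type form of the known fact that low-order moments determine a mixture [Chen and Moitra, 2019, Kwon et al., 2023].

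**Proposition 1 (Interpolation).** For all $m,L\ge1$ there are at most $(2L+1)^{m-1}$ triples $(\sigma_t,J_t,\lambda_t)$, with $\sigma_t=\pm1$, $J_t\subseteq[L]$, $|J_t|<m$ and $\lambda_t:[L]\setminus J_t\to[m]$, such that for every real array $(x_b^j)$ and every $j\in[m]$,
$$\prod_{b\in[L]}x_b^j=\sum_t\sigma_t\prod_{b\in J_t}x_b^j\prod_{b\notin J_t}x_b^{\lambda_t(b)} .$$

**Corollary 2.** If $F$ is partitioned into possibly empty blocks $F_1,\dots,F_L$ that share no confounder in the components of (1), then
$$\Delta[F]\le\sum_t\Delta\Big[\bigcup_{b\in J_t}F_b\Big].$$

With one shared confounder we have $m=2r$, and the blocks can be single variables. The experiments that free at most $2r-1$ variables besides $Y$ therefore determine every arm. This argument alone loses a factor $n^{2r-1}$.

### Property 2. Simulation from random arms

To remove this factor, we use a constant number of random blocks. Each term of Prop. 1 then describes an adaptive experiment, which may leave a constant fraction of the variables free. A random arm is exponentially unlikely to supply the right inputs to a given set of that size. We instead construct the blocks while reading the pull, so that a variable is used only when its inputs are already right. This simulates the term exactly.

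**Theorem 3 (Random arms control all interventions).** Let $M,M'$ have a common causal order. Suppose that each has at most $d\ge1$ observed parents per variable and a single confounder with at most $r$ states, which may affect all variables. Then
$$\Delta\le\kappa\,\bar\Delta,\qquad \kappa=(13Kr)^{(2d+1)(2r-1)} .$$
No constant below $K^{d(2r-1)-1}$ is valid for all $n$.

The two graphs may differ, out-degrees are unrestricted, and probabilities may vanish. For $K\ge r$, the best constant is at most $K^{O(dr)}$, so the form of the exponent is right.

## 3 Graphical characterization of sample complexity

We now allow any number of confounders.

**Definition 2 (Confounding pattern).** The *pattern* of a diagram is the bipartite graph that joins each confounder to its children. A *path* is a pattern of the form $V\leftarrow U\to V\leftarrow U\to\cdots\to V$. A *star forest* is a pattern in which no variable has two confounders.

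Fix $K,r\ge2$ and $d\ge3$. Let $\mathcal H$ be a family of patterns, closed under relabeling and subgraphs, in which every variable has at most $d$ confounders. To exclude the unconfounded case, assume that some member has a confounder with two children.

Consider the $n$-variable diagrams with pattern in $\mathcal H$ in which each variable has at most $d$ observed parents and children in total. Unconfounded variables are allowed. Let $N_{\mathcal H}(n,\varepsilon)$ be the least $N$ with the following property. For each such diagram, some adaptive agent that knows the diagram and its pattern has simple regret at most $\varepsilon$ after $N$ pulls, in every conforming SCM.

**Theorem 4 (Trichotomy).** Fix $0<\varepsilon<1/256$. As $n\to\infty$:

- **(a)** If $\mathcal H$ omits some path and some star forest, then $\Omega(n)\le N_{\mathcal H}(n,\varepsilon)\le O(n\log n)$.
- **(b)** If $\mathcal H$ omits some path and contains every star forest, then $n^{1.4}\le N_{\mathcal H}(n,\varepsilon)\le n^{O(1)}$.
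- **(c)** If $\mathcal H$ contains every path, then $N_{\mathcal H}(n,\varepsilon)=2^{\Theta(n)}$.

In case (a), uniformly in $\varepsilon<1/256$, the bounds are $\Omega(n/\varepsilon^2)$ and $O(n\log(n/\varepsilon)/\varepsilon^{2+\theta})$ for every $\theta>0$. The constants, and the exponent in (b), may depend on $\mathcal H,K,r,d,\theta$.

Case (a) covers bounded c-components with a bounded number of global confounders added. Case (b) covers hierarchies of bounded depth, such as a hidden state for an organism, one for each organ, and one for each tissue. The upper bounds rest on two counterparts of Thm. 3. In both, $M$ and $M'$ conform to one diagram with the degree bounds above.

**Proposition 5.** Suppose that deleting at most $s$ confounders leaves c-components of size at most $s$. Then for every $\theta\in(0,1)$ we have $\Delta\le C h^{1-\theta}$, where $C=C(K,r,d,s,\theta)$.

**Proposition 6.** Suppose that the pattern has no path with more than $\ell$ edges. Then $\Delta\le(2n+1)^{C}\bar\Delta$, where $C=C(K,r,d,\ell)$.

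Prop. 5 needs a different argument from Thm. 3. A c-component can emit one value before it receives its next input, so we cannot tell in advance whether its inputs will be right. We replace the exact simulation by a matrix-valued supermartingale.

## 4 Algorithmic characterization

Let $\mathcal M$ be either the class of Thm. 3 for a given order, or the class of SCMs conforming to a given diagram of Section 3. Given a budget $N$, put $G=\max(K,r)\,n(d+1)N$. Let $\mathcal F\subset\mathcal M$ consist of the models in which every probability vector is proportional to a vector with entries in $\{0,\dots,G\}$. There are $O(n)$ entries and at most $n^d$ parent sets per variable, so $\log|\mathcal F|=O(n\log(nN))$.

> **Algorithm 1** (Random pulls, then maximum likelihood)
> 1. Make $N$ independent random pulls.
> 2. Choose $M'\in\mathcal F$ of maximum likelihood.
> 3. Recommend the best arm of $M'$.

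**Proposition 7.** If $M\in\mathcal M$, then $\mathbb E h^2\le(2\log|\mathcal F|+3)/N$, and the simple regret of Alg. 1 is at most $\mathbb E\Delta$.

**Theorem 8.** In the class of Thm. 3, let the agent know only $K,d,r$ and the causal order. Alg. 1 has simple regret at most $\varepsilon$ with
$$N=(Kr)^{O(dr)}\,\frac{n\log(n/\varepsilon)}{\varepsilon^2}.$$
For fixed $K,d,r$, running it with a suitable $N$ and then playing its recommendation gives expected cumulative regret $O\big((n\log(nT))^{1/3}T^{2/3}\big)$ over $T$ rounds.

The exploration uses the brute-force arm set, of which it tries a vanishing fraction. Steps 2 and 3 are exhaustive searches.

## 5 Hard instances

The following instances give the lower bounds. Variables named $Z$ are *keys*: unconfounded roots, uniform on two values unless intervened on. In a larger domain, surplus values never occur naturally and are read as a fixed used value. Isolated variables pad an instance to size $n$. Every directed graph below has degree at most three.

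**Task 1 (one confounder).** Let $U$ be a uniform sign and $X_0=U$. For $i\in[L]$, the sign $X_i$ copies $X_{i-1}$, with a flip of probability $(1-\beta z_i^*Z_i)/(8L)$. Here $z^*\in\{\pm1\}^L$ is unknown. The reward is $Y=\mathbf 1[X_L=U]$.

**Task 2 (star forest).** Let $k\ge2$, $S=2^k$ and $\eta=1/S$. A fair bit $U_0$ is copied along a chain $G_1=U_0$, $G_s=G_{s-1}$. For each $s\in[S]$, a confounder $U_s\sim\mathrm{Bernoulli}(\eta)$ has $k$ children
$$W_{s,i}=W_{s,i-1}\wedge E_{s,i},\qquad\text{where }W_{s,0}=G_s .$$
The internal coin $E_{s,i}$ equals $1$ if $U_s=1$ and $Z_{s,i}=z^*_{s,i}$. Otherwise it is a fresh fair bit. Finally $O_s=O_{s-1}\vee W_{s,k}$ with $O_0=0$, and $Y=\mathbf 1[O_S=U_0]$.

**Task 3 (path).** Let $A_0=1$ and $A_i=A_{i-1}E_i$ for $i\in[L]$. The last variable is the reward, coded as $Y=(1+A_L)/2$. Given the confounders and keys, the $E_i$ are independent signs with means $f_i\cdot\mathbf 1[Z_i=z_i^*]$. We take $f_i=U_{i-1}U_i$, where $U_1,\dots,U_{L-1}$ are uniform signs and $U_0=U_L=1$.

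**Proposition 9.** For every agent making $N$ pulls, some $z^*$ gives simple regret at least:

1. $\sqrt{L/N}/128$ in Task 1, if $N\ge L$ and $\beta=\frac12\sqrt{L/N}$;
2. $1/256$ in Task 2, if $N\le(8/3)^k/16$;
3. $\frac12\big(1-(N+1)2^{-L}\big)$ in Task 3.

A fourth construction, in Appendix D, explains the exponent $2/3$ in Thm. 8.

**Proposition 10.** For all $k\ge1$ and $L\ge2$ there is a diagram with $n=2kL+1$, $K=8$, two observed parents per variable at most, and one confounder with $2^k$ states, on which the minimax cumulative regret is at least $T^{2/3}/128$ for all $T\le L^{3k}$.

Taking $k$ large rules out any regret bound $C(K,d,r)\,n^cT^\alpha$ with absolute constants $c$ and $\alpha<2/3$.

## 6 Conclusions

When confounders have boundedly many states, exponentially many POMIS arms and a c-component covering the graph are both compatible with near-linear sample complexity. For subgraph-closed families on bounded-degree diagrams, long confounding paths are the only obstruction to polynomial sample complexity. Large star forests are the only further obstruction to near-linear sample complexity.

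We have not determined the exponent in Thm. 4(b). We also do not know whether Thm. 3 holds for models with different causal orders, or whether Thm. 4(a) holds with unbounded out-degree.

---

# Supplementary Material

## Appendix A. Multi-armed bandits with finite confounders

**Proof of Proposition 1.** For $0\le b_0\le L$ and $l\in[m]$, telescoping gives
$$\prod_{b>b_0}x_b^j=\prod_{b>b_0}x_b^l+\sum_{b'>b_0}\Big(\prod_{b_0<b<b'}x_b^l\Big)\big(x_{b'}^j-x_{b'}^l\big)\prod_{b>b'}x_b^j .$$
Apply this with $b_0=0$ and $l=1$, then to each trailing product with $l=2$, and so on up to $l=m$. Each final remainder contains $\prod_{l=1}^m(x_{b_l}^j-x_{b_l}^l)$, whose factor $l=j$ is zero. With $b_0=0$ and $b_{k+1}=L+1$, what is left is
$$\prod_bx_b^j=\sum_{k=0}^{m-1}\ \sum_{b_1<\dots<b_k}\ \prod_{l=1}^k\big(x_{b_l}^j-x_{b_l}^l\big)\prod_{l=1}^{k+1}\ \prod_{b_{l-1}<b<b_l}x_b^l .$$
Expanding the differences gives $\sum_{k<m}2^k\binom Lk\le(2L+1)^{m-1}$ terms of the required form. ∎

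**Proof of Corollary 2.** By (F2), we may apply Prop. 1 to $x_b^j=Q^j_{F_b}(v)$. Multiply by $c_jg(v)$ and sum over $j$. By (F3), $g\prod_{b\notin J_t}Q_{F_b}^{\lambda_t(b)}$ is a policy outside $\bigcup_{b\in J_t}F_b$, and it does not depend on $j$. The triangle inequality finishes the proof. The argument applies to any real weights $c_j$. ∎

**Proof of Theorem 3.** Condition on the confounder. This gives $m=2r$ unconfounded components with mechanisms $q_i^j$. Let $\mathbb P^j$ be the law of a random pull in component $j$, so that $\sum_jc_j\mathbb P^j=\mathbb P-\mathbb P'$. Fix $F\subseteq[n]$ and a policy $g$ outside $F$.

*Random blocks.* Let $\pi(i)$ be the union of the parent sets of $i$ in the two models. Put $s=2d+1$ and $B=(K+1)s(m-1)$. Give the variables independent uniform colors $\chi_i\in[B]$. The *type* of $i$ is the set of colors on $\{i\}\cup\pi(i)$. The number of possible types is
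$$L\le(eB/s)^s\le(9Kr)^s .$$
Partition $F$ by type and apply Prop. 1. The list of terms does not depend on $\chi$, and its length is at most $(2L+1)^{m-1}\le\kappa$.

Fix a term $t$. Call $i$ *real* if $i\in F$ and its type lies in $J_t$. Give every other variable a kernel $\tilde g_i$, namely $g_i$ if $i\notin F$, and $q_i^{\lambda_t(b)}$ if $i\in F$ has type $b$. Whether $i$ is real, and which kernel it has, depend only on $\chi_{\le i}$ and not on $j$. Define
$$D_t^j(v)=\mathbb E_\chi\prod_{i\text{ real}}q_i^j(v_i\mid v_{\pi(i)})\prod_{i\text{ not real}}\tilde g_i(v_i\mid v_{<i}).$$
Averaging the identity over $\chi$ gives
$$g\cdot(Q_F-Q'_F)=\sum_t\sigma_t\sum_jc_jD_t^j. \tag{2}$$
We construct a randomized map, not depending on $j$, that sends $\mathbb P^j$ to $D_t^j$. Such maps contract $L_1$. So each inner sum in (2) has norm at most $\bar\Delta$, which gives the inequality.

*The map.* Let $\Psi$ be the union of the types in $J_t$. Then $|\Psi|\le s(m-1)=B/(K+1)$. Given an arm $a$ with outcome $w$, we produce $(\chi_i,v_i)$ for $i=1,2,\dots$ in turn. For $i<n$ we maintain the invariant
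$$\chi_i\in\Psi\ \Longrightarrow\ v_i=w_i .$$

At step $i$, let $\Psi_i\subseteq\Psi$ be the set of colors that would make $i$ real. For $\psi\notin\Psi_i$, let $\tilde g_i^\psi$ be the kernel that color $\psi$ would give it. Both are determined by $\chi_{<i}$. For $i<n$, proceed as follows.

- If $a_i=*$, then for each $\psi\in\Psi_i$ output $(\psi,w_i)$ with probability $(K+1)/B$.
- If $a_i=x\ne*$, then for each $\psi\in\Psi\setminus\Psi_i$ output $(\psi,x)$ with probability $(K+1)\,\tilde g_i^\psi(x\mid v_{<i})/B$.
- With the remaining probability, draw $\psi$ uniformly from $[B]\setminus\Psi$ and draw $v_i$ from $\tilde g_i^\psi$.

In each of the first two cases the probabilities sum to at most $(K+1)|\Psi|/B\le1$. The invariant is preserved.

Now condition on the arm, the outcome and the output at all positions before $i$. The symbol $a_i$ is still uniform on $K+1$ possibilities. We compute the probability of outputting $(\psi,x)$.

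- For $\psi\in\Psi_i$ it is $q_i^j(x\mid w_{\pi(i)})/B$. All colors on $\pi(i)$ then lie in $\Psi$, so $w_{\pi(i)}=v_{\pi(i)}$ by the invariant.
- For $\psi\in\Psi\setminus\Psi_i$ it is $\tilde g_i^\psi(x\mid v_{<i})/B$.
- These two cases use total mass $|\Psi|/B$. So for $\psi\notin\Psi$ it is also $\tilde g_i^\psi(x\mid v_{<i})/B$.

At $i=n$, which is always free, draw $\chi_n$ uniformly. Set $v_n=w_n$ if $n$ is real, and otherwise draw $v_n$ from $\tilde g_n$. The same formulas hold. Multiplying over $i$ shows that $v$ has law $D_t^j$.

*Sharpness.* Take the chain of Task 3 with $L=2r-1$. Replace each key by $d-1$ variables that are uniform on $K$ values, and set every $f_i$ equal to one confounder $U$. Let $U=t/L$ with probability $\binom Lt2^{1-L}$, where $t$ ranges over the even numbers in $\{0,\dots,L\}$ for $M$ and over the odd ones for $M'$.

Both laws have $r$ atoms. An $L$-th finite difference annihilates polynomials of degree below $L$. Hence their moments agree below order $L$, and they differ by some $\gamma>0$ at order $L$.

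Given the arm and the keys, the two outcome laws therefore coincide unless all $A_i$ are free and $Z=z^*$. In that case their $L_1$ distance is $\gamma$. Thus $\Delta\ge\gamma$, while
$$\bar\Delta=\gamma\,(K+1)^{-(L-1)}K^{-(d-1)L}\le\gamma K^{-(dL-1)}.\qquad∎$$

## Appendix B. Graphical characterization

We write $\circ$ for the entrywise product, $\mathbb 1$ for the all-ones matrix, and $\preceq$ for the positive semidefinite order. By the Schur product theorem, $A\preceq A'$ and $B\succeq0$ imply $A\circ B\preceq A'\circ B$.

**Proof of Proposition 5.** Implicit constants depend only on $K,r,d,s,\theta$. Since $\Delta\le2$, we may assume that the Hellinger distance is at most $1/2$. Let $h\in(0,1/2]$ be any upper bound on it. Condition on the deleted confounders to get (1) with $m=2r^s$. Fix $F\subseteq[n]$.

*Step 1: reduction to separated cells.* A *piece* is a nonempty intersection of $F$ with one of the small c-components. Two pieces are adjacent if their sets $Pa(\cdot)$ meet. This graph has bounded degree. So $O(1)$ colors suffice to give distinct colors to any two pieces within distance $m$.

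By Cor. 2, it is enough to bound $\Delta[R]$ for a union $R$ of fewer than $m$ color classes. A connected set of $m$ pieces uses $m$ colors. Hence each connected component of the pieces in $R$ has fewer than $m$ pieces, and we call its union a *cell*. Cells have bounded size and share no remaining confounder. Their sets $Pa(C)$ are pairwise disjoint.

From a random pull, extract one *record* per cell $C$. If $C$ is free and all of $pa(C)\setminus C$ is intervened on, the record is the outcome on $Pa(C)$. Otherwise it is $\bot$. In component $j$ the records are independent, with laws $\rho_C^j$ satisfying
$$\rho_C^j(\tau)=p_C\,Q_C^j(\tau)\quad(\tau\ne\bot),\qquad p_C=(K+1)^{-|Pa(C)\setminus\{n\}|}=\Omega(1).$$
The probability of $\bot$ does not depend on $j$. Put $\rho^j=\bigotimes_C\rho_C^j$. Let $\rho,\rho'$ be the laws of the records in $M,M'$, so that $\mathsf H(\rho,\rho')\le h$.

*Step 2: clustering the components.* Let $D(j,k)=\sum_C\mathsf H^2(\rho_C^j,\rho_C^k)$ and $\Lambda=4\log(1/h)$. Link $j$ and $k$ if $D(j,k)\le\Lambda$, and let $I$ be a connected cluster. Since $\sqrt D$ satisfies the triangle inequality, $D\le m^2\Lambda$ within $I$. For $j\in I$ and $k\notin I$,
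$$\sum\min(\rho^j,\rho^k)\le\sum\sqrt{\rho^j\rho^k}\le e^{-D(j,k)/2}\le h^2 .$$

Let $\rho_I,\rho_I'$ be the parts of the mixtures $\rho,\rho'$ with indices in $I$. Let $E$ be the event that the first maximizer of $j\mapsto\rho^j(\tau)$ lies in $I$. The last display gives $\|\rho_I-\rho\mathbf 1_E\|_1\le mh^2$, and likewise for $\rho'$. Using $\mathsf H^2\le\|\cdot\|_1$ and the triangle inequality,
$$\mathsf H(\rho_I,\rho_I')\le(1+2\sqrt m)\,h. \tag{3}$$
Let $\Delta_I$ be defined like $\Delta$, with the sum in (1) restricted to $I$. Since $\Delta[R]\le\sum_I\Delta_I[R]$, we may fix $I$. Vectors and matrices below are indexed by $I$, including $c=(c_j)$.

*Step 3: a second-moment bound.* Let $\bar Q$ and $\bar\rho_C$ be the unweighted averages over $j\in I$. Let $\Gamma_C$ be the covariance matrix of $(\rho_C^j/\bar\rho_C)_j$ under $\bar\rho_C$. We claim that for every set $\mathcal S$ of cells,
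$$\Delta_I\Big[\bigcup\mathcal S\Big]^2\le c^\top\Big(\mathop{\circ}_{C\in\mathcal S}\big(\mathbb 1+\Gamma_C/p_C\big)\Big)c. \tag{4}$$

A *history* $\xi$ of a cell $C$ is an assignment to $Pa(C')$, for an initial segment $C'$ of $C$, with $\bar Q(\xi):=\bar Q_{C'}(\xi)>0$. Put $x(\xi)=(Q^j_{C'}(\xi)/\bar Q(\xi))_j$. This is the all-ones vector for the empty history. Let $e(\xi)$ be $x(\xi)$ minus the value of $x$ at the preceding history. Define
$$A_C(\xi)=x(\xi)x(\xi)^\top+\sum_{\xi'\text{ strictly extending }\xi}\frac{\bar Q(\xi')}{\bar Q(\xi)}\,e(\xi')e(\xi')^\top .$$

Generate $v$ in causal order. Use any policy outside $\bigcup\mathcal S$, and use the kernels of $\bar Q_C$ inside each $C\in\mathcal S$. These kernels exist because the summation rule in (F3) is preserved by averaging.

When a variable of $C$ is generated, the increment $e$ has conditional mean zero, whatever inputs the variable receives. The conditional mean of the new $A_C$ is therefore the old $A_C$ with its sum restricted to the extensions that agree with those inputs. So $A_C$ decreases in conditional mean, in the order $\preceq$. The matrices of the other cells do not change at this step. Hence $\circ_CA_C$ is a supermartingale.

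At the end, $A_C=x_Cx_C^\top$, where $x_C$ is the final value of $x$. The sum defining $\Delta_I$ for this policy equals $\mathbb E|c^\top(\circ_Cx_C)|$. Its square is therefore at most $c^\top(\circ_CA_C(\emptyset))c$.

Under $\bar\rho_C$, the record extends $\xi'$ with probability at least $p_C\bar Q(\xi')$, and the increments $e$ are orthogonal. Thus
$$\Gamma_C\succeq p_C\sum_{\xi'}\bar Q(\xi')e(\xi')e(\xi')^\top=p_C\big(A_C(\emptyset)-\mathbb 1\big),$$
which proves (4).

*Step 4: thinning.* Put $\gamma_C=\sum_{j,k\in I}\mathsf H^2(\rho_C^j,\rho_C^k)\le2m^2$. Then $\sum_C\gamma_C\le m^4\Lambda$. Divide the cells greedily into $O(\Lambda)$ groups, each with total $\gamma_C$ at most $4m^2$. Give each cell an independent uniform label among $\lceil m/\min_Cp_C\rceil$ labels.

Apply Cor. 2 with blocks indexed by pairs (group, label). There are $O(\Lambda^{m-1})$ terms. Fix a term $t$, and let $\mathcal S$ be the set of cells in the groups it uses, so that $\sum_{C\in\mathcal S}\gamma_C=O(1)$. Its union of blocks $R_t$ contains each $C\in\mathcal S$ independently, with probability at most $p_C$. Averaging (4) over the labels gives
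$$\mathbb E\,\Delta_I[R_t]^2\le c^\top\Big(\mathop{\circ}_{C\in\mathcal S}(\mathbb 1+\Gamma_C)\Big)c=\bar{\mathbb E}(f-f')^2. \tag{5}$$
Here $\bar{\mathbb E}$ refers to $\bigotimes_{C\in\mathcal S}\bar\rho_C$. The functions $f,f'$ are the densities, with respect to this law, of the $\mathcal S$-marginals of $\rho_I,\rho_I'$.

Each ratio $y=\rho_C^j/\bar\rho_C$ lies in $[0,m]$ and has mean one. Its variance is at most $4m\gamma_C$, because
$$(\rho_C^j-\rho_C^k)^2\le4m\,\bar\rho_C\Big(\sqrt{\rho_C^j}-\sqrt{\rho_C^k}\Big)^2 .$$
For a fixed integer $b$, Taylor's formula gives $\bar{\mathbb E}y^b\le1+O(\gamma_C)$. By independence across cells, every fixed moment of $u=f+f'$ is $O(1)$.

We have both $(f-f')^2\le2u(\sqrt f-\sqrt{f'})^2$ and $(f-f')^2\le u^2$. Use the first bound where $u\le h^{-\theta}$ and the second elsewhere. With $b=\lceil2/\theta\rceil$, inequality (3) and the contraction of $\mathsf H$ under marginalization give
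$$\bar{\mathbb E}(f-f')^2\le O(h^{2-\theta})+h^{\theta b}\,\bar{\mathbb E}u^{b+2}=O(h^{2-\theta}).$$
By (5), $\Delta_I[R]=O(\Lambda^{m-1}h^{1-\theta/2})=O(h^{1-\theta})$. ∎

**Proof of Proposition 6.** We prove the following by induction on $\ell$. Suppose (1) has $m$ components, and their common pattern, restricted to $F$, has no path with more than $\ell$ edges. Then for some $k=k(\ell,m,r,d)$,
$$\Delta[F]\le(2n+1)^k\max_{|R|\le k}\Delta[R]. \tag{6}$$

Apply Cor. 2 to the c-components of the restricted pattern. At the cost of a factor $(2n+1)^{m-1}$, we may assume that $F$ consists of fewer than $m$ of them. If $\ell=0$, they are single variables and (6) holds.

If $\ell\ge1$, choose a path with $\ell$ edges in each c-component that has one. Let $W$ contain all confounders on these paths or adjacent to them, so $|W|\le md(\ell+1)$. Deleting $W$ removes or isolates every vertex of the chosen paths. Any two longest paths in a connected graph meet, so no path with $\ell$ edges survives. Conditioning on $W$ rewrites (1) with at most $mr^{|W|}$ components and leaves its left side unchanged. The induction hypothesis now gives (6).

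Apply (6) to the two models themselves, with $m=2$. For given $R$ and $v$, a random arm frees $R$ and sets $pa(R)\setminus R$ according to $v$ with probability at least $(K+1)^{-(d+1)|R|}$. By (F1),
$$|Q_R(v)-Q_R'(v)|\le(K+1)^{(d+1)|R|}\bar\Delta .$$
Every policy outside $R$ has $\sum_vg(v)=K^{|R|}$. Hence $\Delta[R]\le(K+1)^{(d+2)k}\bar\Delta$ whenever $|R|\le k$. ∎

**Proof of Theorem 4.** *Upper bounds.* In case (a), there is a $t$ such that no pattern in $\mathcal H$ contains a path with $t$ edges, or $t$ disjoint stars with $t$ children each. Fewer than $t$ confounders have $t^2$ or more children, since otherwise we could choose such stars greedily. Delete those confounders. What remains has bounded degree and bounded path length, so its components have bounded size.

Props. 5 and 7 and Jensen's inequality now give simple regret $O\big((n\log(nN)/N)^{(1-\theta)/2}\big)$. Since $\theta$ is arbitrary, the stated bound follows. In case (b), use Prop. 6 in place of Prop. 5. In case (c), the distance under each arm is at most $(K+1)^{n-1}\bar\Delta$, and the proof of Prop. 7 uses only distances under arms.

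*Lower bounds.* The pattern of Task 1 lies in $\mathcal H$, and the task has $2L+2$ variables. By Prop. 9(1), $N\ge L/(128\varepsilon)^2$. Budgets below $L$ do not suffice, because the budget $L$ does not.

The pattern of Task 2 is a star forest, and the task has $2^k(2k+2)+1$ variables. Take the largest $k$ that fits. Prop. 9(2) gives $N=\Omega\big((n/\log n)^{\log_2(8/3)}\big)$, and $\log_2(8/3)>1.41$.

The pattern of Task 3 is a path, and the task has $2L$ variables. Prop. 9(3) gives $N\ge2^{L-1}-1$. ∎

## Appendix C. Algorithmic characterization

**Proof of Proposition 7.** This is the standard likelihood argument for a finite class. Replace each probability vector $q$ of $M$ by the normalization of $\lceil Gq\rceil$. Each new entry is at least the old one divided by $1+1/(n(d+1)N)$. The probability of a full assignment, confounders included, has at most $n(d+1)$ factors. So some model in $\mathcal F$ has likelihood at least $e^{-1}$ times that of $M$.

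For a fixed $M'\in\mathcal F$, the square root of its likelihood ratio to $M$ has mean $(1-h^2/2)^N\le e^{-Nh^2/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ this square root is at most $(|\mathcal F|/\delta)e^{-Nh^2/2}$ for all $M'\in\mathcal F$. For the maximizer it is at least $e^{-1/2}$. Hence
$$Nh^2\le2\log(|\mathcal F|/\delta)+1 .$$
Integrating this tail gives the first claim.

The mean of each arm differs between $M$ and $M'$ by at most $\Delta/2$, which gives the second. ∎

**Proof of Theorem 8.** By Thm. 3 and Prop. 7, the simple regret is at most $2\kappa\sqrt{(2\log|\mathcal F|+3)/N}$. Here $\log|\mathcal F|=O(nrK^{d+1}\log G)$, and solving for $N$ gives the first claim. For fixed $K,d,r$, the cumulative regret is at most $N+O\big(T\sqrt{n\log(nT)/N}\big)$. Take $N=\min\{T,\lceil(n\log(nT))^{1/3}T^{2/3}\rceil\}$. ∎

## Appendix D. Hard instances

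We use two standard facts [Lattimore and Szepesvári, 2020, Chs. 14–15]. The KL divergence between the histories of an adaptive agent in two models is the expected sum of the divergences of its pulls. The total variation distance is at most $\sqrt{\mathrm{KL}/2}$, and by concavity this also holds for averages over models.

**Proof of Proposition 9.** *(1)* An arm that intervenes on some $X_i$ has mean $1/2$. Any other arm has mean
$$\frac12+\frac12\prod_{i=1}^L\Big(1-\frac{1-\beta z_i^*z_i}{4L}\Big),$$
where $z_i$ is the value it gives to $Z_i$, and $z_i=0$ for a free key. Every subproduct is at least $1/2$. So every arm loses at least $\beta/(16L)$ for each key that it does not set to $z_i^*$.

Changing one $z_i^*$ changes one flip probability by $\beta/(4L)$. These probabilities lie in $[1/(16L),1/2]$, so the divergence per pull is at most $2\beta^2/L$. The total variation distance between the histories is then at most $1/2$. For uniform $z^*$, the recommended arm misses each key with probability at least $1/4$. The average simple regret is at least $\beta/64$.

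*(2)* Say that star $s$ *fires* if all its coins equal $1$. Coins are drawn even for variables that are intervened on. Fix all randomness except $U_0$. Then $O_S$ is either constant or equal to $U_0$, and the latter requires some star to fire. Hence
$$\mu_a\le\tfrac12+\tfrac12P(\text{some star fires}),$$
with equality for arms that intervene only on keys.

Stars fire independently. The probability is $(2-\eta)\eta$ if all keys of the star are set correctly, and it is smaller by at least $\eta/4$ otherwise. Since $(1-2\eta)^{S}\ge1/16$, an arm loses at least $\eta/128$ for each star whose keys it does not set correctly.

Fix a star and the secrets of all other stars, and reveal all coins to the agent. Compare with the null model in which this star's coins are always fair. If $t$ of its keys are correct in a pull, the divergence of the null law from the true one is at most the $\chi^2$-divergence, which is at most
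$$\frac{\eta^2(2^t-1)}{1-\eta}\le2\eta^22^t .$$
Under the null model, a uniform secret is independent of the history, so $\mathbb E\,2^t=(3/2)^k$. The average divergence of the histories is at most $2N(3/8)^k\le1/8$.

The recommendation therefore sets this star's keys correctly with probability at most $2^{-k}+1/4\le1/2$. Summing over the $S$ stars gives average simple regret at least $1/256$.

*(3)* For a nonempty proper subset $J\subset[L]$, the product $\prod_{i\in J}f_i$ contains some uniform sign exactly once, so it has mean zero. The full product equals $1$. Call a pull a *hit* if all $A_i$ are free and $Z=z^*$. On a hit, $Y=1$. Otherwise the signs $E_i$ of the free variables are independent and uniform.

Treat the recommendation as pull $N+1$. Until the first hit, the history has the same law as in the model where all $E_i$ are uniform. In that model, each pull is a hit for at most one $z^*$. So for uniform $z^*$, a hit occurs with probability at most $(N+1)2^{-L}$. The best arm has mean $1$, and the claim follows. ∎

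**Proof of Proposition 10.** The confounder consists of $k$ independent uniform signs $U_*,U_1,\dots,U_{k-1}$. Put $f_s=U_{s-1}U_s$, with constants $U_0=1$ and $U_k=\beta\le1/4$.

Take a chain $X_1\to\dots\to X_{kL}\to Y$, divided into $k$ consecutive slots of length $L$. Each $X_i$ has a key $Z_i\in\{0,1\}$, and each slot has one secret position. The value of $X_i$ consists of three bits.

- A *guard* sign equals $U_*$ at $X_1$ and is then copied.
- A *flag* is reset at the start of each slot and is raised from a selected variable onward. A free $X_i$ is *selected* if its incoming flag is down, and either $Z_i=1$ or it is last in its slot.
- A *signal* sign starts at $1$ and is copied, except that a selected variable multiplies it by a random sign. This sign has mean $f_s$ at the secret position of slot $s$, and mean zero elsewhere.

The reward is Bernoulli with mean $\frac12+\frac14(\text{guard})\,U_*+\frac18(\text{signal})$.

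Call an arm *costly* if it intervenes on the chain. Its mean is at most $5/8$. Any other arm selects exactly one variable per slot, and has mean
$$\tfrac34+\tfrac\beta8\,P(\text{all secret positions are selected}).$$

The null model $\beta=0$ has outcome laws that do not depend on the secrets. As in Task 3, a pull differs in law from the null only when all secret positions are selected. In that case the divergence is at most $-\frac12\log(1-\beta^2)\le\beta^2$.

If the agent makes more than $T^{2/3}$ costly pulls in expectation under the null, its regret there exceeds $T^{2/3}/8$. Otherwise set $\beta=T^{-1/3}/4$. Averaged over the $L^k$ choices of secrets, the divergence of the histories is at most
$$\beta^2\big(T^{2/3}+T/L^k\big)\le1/8 .$$

Consider the fraction of rounds that are not costly and select all secret positions. Its average is at most $L^{-k}+1/4\le3/4$. The expected regret is at least $\beta/8$ times the expected number of other rounds. So for some choice of secrets it is at least $\beta T/32=T^{2/3}/128$. ∎
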